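# Exact Capacity of Parallel Relay Networks with Relays-Transmitter Feedback in a Weak-Link Regime

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sender broadcasts to two relays and sees their past outputs through noiseless feedback. Relay $k$ has a noiseless link of rate $C_k$ to a receiver that observes nothing else. Let $I_2$ be the capacity of the channel to the second relay, and let $C_2>I_2$. We prove that the capacity equals the cut-set bound $I_2+C_1$ for all sufficiently small $C_1$, however noisy the first relay is. This holds for almost every discrete memoryless channel, and for every Gaussian channel with independent noises and positive signal-to-noise ratios (SNRs). Without feedback it fails, for example, whenever the two channels are independent and identical. For strictly positive discrete channels and any number of relays, we characterize the cuts that can be tight at positive link rates. In the Gaussian case we give an explicit range of $C_1$ and a converse that limits this range. With equal SNRs of 10 dB and an unlimited second link, the range ends between about 0.439 and 0.451 bit.

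## I. INTRODUCTION

Cover and El Gamal [1] showed that the relay channel attains the cut-set bound when the receiver's output is fed back to the relay. Feedback that reaches only the sender is much less understood. Achievable rates for it were obtained by Gabbai and Bross [2] and by Bross and Wigger [3]. Tebbi, Ahmadian Attari, Mirmohseni, and Aref [4] treated two relays that feed back to the sender but exchange no information, and Wu [5] treated multicast networks. The capacity results that we know for such feedback concern degraded and semi-deterministic channels, where it brings no gain.

We study the parallel network of Schein and Gallager [6] with noiseless links from the relays to the receiver, a special case of the model in [4]. The cut-set bound allows each bit sent by a relay to add one bit of capacity. Without feedback, this is attained when the relay can decode something that the other observers cannot [1], or when its output is a function of the input and the other outputs [7]. The converses in [8]–[11] show that the bound is often loose otherwise. In particular, suppose that the two channels are independent and identical, and that the receiver has the output of one relay. Then the other relay adds strictly less than its link rate, however small that rate is.

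In this paper, we show that feedback to the sender removes this loss entirely for a weak link. For discrete channels, it suffices that the relay's output depends on the input, both alone and given the outputs available to the receiver, under an optimal input distribution. For strictly positive channels these conditions are also necessary. For two Gaussian relays with independent noises, we bound from both sides the largest link rate at which the loss is removed. We do not determine the capacity at all link rates.

The idea is as follows. Through the feedback, the sender finds a component of its last input that the receiver's side cannot predict. It correlates the next input with this component, and lets a key decide the form of the correlation. The receiver's side still sees an ideal capacity-achieving output. The other relay sees the correlation, decodes the key, and forwards it as new information.

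The Gaussian scheme builds on Schalkwijk–Kailath coding [12]. Feedback from one of two broadcast receivers was exploited in [13], [14]. Binning a description made by the sender appears in [15], and analog transmission of a quantization residual appears in [16]. Our converse adapts the auxiliary variable of [9], with the past and future of the two outputs exchanged. It ends with a coupling in the spirit of [17].

Section II gives the model, Section III the results, and Section IV the proofs. Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are natural unless bits are specified. We write $Y^t=(Y_1,\dots,Y_t)$ for a sequence. The set of relays is $\mathcal R=\{1,\dots,m\}$, and $Y_{\mathcal S}=(Y_k)_{k\in\mathcal S}$ for $\mathcal S\subseteq\mathcal R$.

*Definition 1:* A parallel relay network with relays-transmitter feedback consists of a memoryless channel $p(y_1,\dots,y_m|x)$ and link rates $C_1,\dots,C_m\in[0,\infty]$. A code of length $n$ and rate $R$ has

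- a message $W$, uniform on $\lceil e^{nR}\rceil$ values;
- inputs $X_t=f_t(W,Y_{\mathcal R}^{t-1})$;
- relay messages $J_k=g_k(Y_k^n)$, each taking at most $e^{nC_k}$ values, with no restriction if $C_k=\infty$;
- an estimate of $W$ computed from $(J_1,\dots,J_m)$.

The capacity $\mathsf C$ is the supremum of the rates achievable with vanishing average error probability. The network is *discrete* if all channel alphabets are finite.

*Definition 2:* The Gaussian two-relay network has $Y_1=\sqrt b\,X+N'$ and $Y_2=\sqrt a\,X+N$. Here $a,b>0$, the noises are independent standard normal variables, and $\sum_t\mathbb EX_t^2\le n$.

Let $I_{\mathcal S}=\max I(X;Y_{\mathcal S})$ over the admissible input distributions, and let $I_k=I_{\{k\}}$. For a code with time-averaged input distribution $\bar q$, put

$$L_{\mathcal S}=\sum_t I(X_t;Y_{\mathcal S,t}|W,Y_{\mathcal S}^{t-1})=H(Y_{\mathcal S}^n|W)-\sum_tH(Y_{\mathcal S,t}|X_t),$$

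with differential entropies in the Gaussian case. Then

$$I(W;Y_{\mathcal S}^n)+L_{\mathcal S}\le nI_{\bar q}(X;Y_{\mathcal S}).\tag{1}$$

With $J=(J_k)_{k\notin\mathcal S}$, Fano's inequality gives

$$nR\le I(W;Y_{\mathcal S}^n)+H(J|Y_{\mathcal S}^n)-H(J|W,Y_{\mathcal S}^n)+o(n).$$

This proves the cut-set bound

$$\mathsf C\le I_{\mathcal S}+\sum_{k\notin\mathcal S}C_k.\tag{2}$$

We call the cut $\mathcal S$ *tight* if equality holds in (2). In that case, a capacity-achieving sequence of codes satisfies

$$\begin{aligned}&I(W;Y_{\mathcal S}^n)=nI_{\mathcal S}-o(n),&&L_{\mathcal S}=o(n),\\&H(J_k|Y_{\mathcal S}^n)=nC_k-o(n),&&H(J_k|W,Y_{\mathcal S}^n)=o(n)\qquad(k\notin\mathcal S).\end{aligned}\tag{3}$$

*Definition 3:* The links of $\mathcal S$ are *ample* if the network formed by the relays in $\mathcal S$ alone has capacity $I_{\mathcal S}$ at some link rates $C_j'<C_j$, $j\in\mathcal S$.

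The links are ample if $C_j>\log|\mathcal Y_j|$ for all $j\in\mathcal S$. For $\mathcal S=\{j\}$, decode-and-forward shows that $C_j>I_j$ suffices.

## III. MAIN RESULTS

*Theorem 1:* Consider a discrete network and a cut $\mathcal S\subsetneq\mathcal R$. Let (4) denote the condition that, under some input distribution attaining $I_{\mathcal S}$,

$$I(X;Y_k)>0\quad\text{and}\quad I(X;Y_k|Y_{\mathcal S})>0\qquad\text{for all }k\notin\mathcal S.\tag{4}$$

(a) Suppose that (4) holds and the links of $\mathcal S$ are ample. Then there is $\delta>0$, depending on the channel and on $(C_j)_{j\in\mathcal S}$, such that

$$\mathsf C=I_{\mathcal S}+\sum_{k\notin\mathcal S}C_k\qquad\text{whenever}\quad\sum_{k\notin\mathcal S}C_k\le\delta .$$

Only the relays in $\mathcal S$ need to feed back.

(b) Suppose that all transition probabilities are positive. If the cut $\mathcal S$ is tight for some link rates with $C_k>0$ for all $k\notin\mathcal S$, then (4) holds.

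*Remark 1:* Let every alphabet have at least two letters. For almost every channel, all transition probabilities are positive, and distinct inputs induce distinct laws of $Y_k$, both alone and given $Y_{\mathcal S}$. Condition (4) then holds for every $\mathcal S$. Hence each of the $2^m$ bounds (2) is the capacity on a nonempty open set of link rates.

*Remark 2:* Let $m=2$ and assume (4) for $\mathcal S=\{2\}$. If $C_2<I_2$, time sharing between the relays attains $C_1+C_2$ for small $C_1$. Thus, for every $C_2\ne I_2$ and all sufficiently small $C_1$,

$$\mathsf C=\min\{C_2,I_2\}+C_1 .$$

For the Gaussian network, define

$$\Gamma_-(a,b)=\max_{0\le\theta\le\pi/2}\ \frac{(\cos\theta+\sqrt a\,\sin\theta)^2}{\dfrac1{1+b}+\dfrac{b\sin^2\theta}{b+\sin^2\theta}},\tag{5}$$

and let $\Gamma_+(a,b)$ be the larger root of

$$\Gamma^2-\Big(1+a+b+\frac1{1+b}\Big)\Gamma+1+a=0.\tag{6}$$

*Theorem 2:* Consider the Gaussian two-relay network with $C_2>\frac12\log(1+a)$. Put

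$$\lambda=1-(1+a)e^{-2C_2},\qquad b_\lambda=\frac{b\lambda}{1+b(1-\lambda)}.$$

If $(1+a)e^{2C_1}\le\Gamma_-(a,b_\lambda)$, then

$$\mathsf C=\tfrac12\log(1+a)+C_1.\tag{7}$$

Only the second relay needs to feed back.

*Theorem 3:* Consider the Gaussian two-relay network with feedback from both relays and any $C_2\le\infty$. If (7) holds, then $(1+a)e^{2C_1}\le\Gamma_+(a,b)$.

*Remark 3:* For $u\ge0$ and every real $\mu$, we have $bu/(b+u)\le\mu^2b+(1-\mu)^2u$. Insert this in (5) and maximize the resulting ratio of quadratic forms. The choices $\mu=1/(1+b)$ and $\mu=0$ give

$$\Gamma_-(a,b)\ge\max\Big\{1+a+\frac{b^2}{1+2b},\ \ 1+a+b-\frac a{2+b}\Big\}.\tag{8}$$

So the interval of $C_1$ in Theorem 2 always has positive length. The polynomial in (6) is negative at $1+a$ and positive at $1+a+b$, so $\Gamma_+<1+a+b$.

For $C_2=\infty$, the cut-set bound has a corner at $C_1=\frac12\log\frac{1+a+b}{1+a}$. By (8), the bound is exact from $C_1=0$ up to within $\frac12\log\frac{2+b}{1+b}$ of this corner. By Theorem 3, it is strictly loose at the corner. The table shows the bounds on the largest $C_1$ satisfying (7), in bits and rounded, for $C_2=\infty$.

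| $a=b$ | Without feedback | Theorem 2 (lower) | Theorem 3 (upper) | Corner |
|---|---|---|---|---|
| 0.1 | 0 | 0.038 | 0.041 | 0.063 |
| 1 | 0 | 0.222 | 0.238 | 0.292 |
| 10 | 0 | 0.439 | 0.451 | 0.466 |
| 100 | 0 | 0.493 | 0.495 | 0.496 |

*Remark 4:* Without feedback, (7) with $C_1>0$ requires $(1+a)e^{2C_1}\le1+b$ [9, Proposition 2]. For discrete channels of the form $p(y_1|x)p(y_2|x)$, the rate $I_2+C_1$ is achievable without feedback only if partial decode-and-forward achieves it [9, Remark 10]. This excludes every $C_1>0$ when $Y_2$ is less noisy than $Y_1$. Wherever these results exclude the rate and Theorem 1(a) or Theorem 2 applies, feedback strictly increases the capacity.

## IV. PROOFS

We first prove the discrete result with a one-bit key. We then replace this key by a quantization index and a random rotation to obtain the Gaussian rate.

*Proof of Theorem 1(a):* Write $Y=Y_{\mathcal S}$, and let $q$ be the input distribution in (4). Consider the vector space of functions $\phi(X,Y)$ with $\mathbb E[\phi|Y]=0$.

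Fix $k\notin\mathcal S$. Since $I(X;Y_k|Y)>0$, some function $\psi(Y_k)$ makes $\phi=\mathbb E[\psi|X,Y]-\mathbb E[\psi|Y]$ nonzero. For this $\phi$ we have $\mathbb E[\phi\psi]=\mathbb E\phi^2>0$. So the functions with $\mathbb E[\phi|Y_k]\equiv0$ form a proper subspace.

A real vector space is not a finite union of proper subspaces. We can therefore choose $\phi$, and by the same argument a function $\chi(X)$, such that $|\phi|,|\chi|\le1$ and

$$\mathbb E[\phi|Y]=0,\quad\mathbb E\chi=0,\quad\mathbb E[\phi|Y_k]\not\equiv0,\quad\mathbb E[\chi|Y_k]\not\equiv0\qquad(k\notin\mathcal S).$$

Use the channel twice, with a key $K$ uniform on $\{-1,1\}$. The first input is $X'\sim q$. After seeing the corresponding output $Y'$, draw the second input from

$$q(x)\,[1+K\phi(X',Y')\chi(x)].\tag{9}$$

All draws can be made in advance. Let $A$ consist of $X'$ and a table holding one draw from (9) for each value of $(K,Y')$. Then $A$ is finite-valued and independent of $K$, and the two uses form a memoryless channel with input $(K,A)$.

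For $Z=Y$ or $Z=Y_k$, the pair of outputs $Z^2$ has law

$$p(z',z''|K)=p(z')p(z'')\big(1+K\,\mathbb E[\phi|Z=z']\,\mathbb E[\chi|Z=z'']\big).\tag{10}$$

Hence $Y^2$ is i.i.d. and independent of $K$, whereas $I(K;Y_k^2)>0$ for $k\notin\mathcal S$. Both inputs have marginal $q$, so $H(Y^2|K,A)=2H(Y|X)$. It follows that

$$I(A;Y^2|K)=2I_{\mathcal S},\qquad\delta_0:=\tfrac12\min_{k\notin\mathcal S}I(K;Y_k^2)>0 .$$

***Random coding and encoding:*** Split the message into $w'$ of rate $R'<\delta_0$ and $w''$ of rate $R''<I_{\mathcal S}$, omitting $w''$ if $I_{\mathcal S}=0$. Generate independent i.i.d. codewords $K^n(w')$ and $A^n(w'')$, and send them over $n$ pairs of channel uses.

***Decoding:***

*At the relays:* Each relay $k\notin\mathcal S$ decodes $w'$, which succeeds by the packing lemma [18]. These relays forward disjoint parts of $w'$. The relays in $\mathcal S$ forward their entire observations.

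*At the receiver:* Knowing $w'$ and the outputs of $\mathcal S$, the receiver decodes $w''$. This succeeds because $2R''<I(A;Y^2|K)$.

Use this code for a fraction $\varepsilon$ of the time. In the remaining time, use a code of rate close to $I_{\mathcal S}$ with the link rates $C_j'$ of Definition 3. Choose $\varepsilon>0$ so that $\varepsilon\log|\mathcal Y_j|+(1-\varepsilon)C_j'\le C_j$ for $j\in\mathcal S$. The links outside $\mathcal S$ carry only $w'$. The total rate approaches $I_{\mathcal S}+\min\{\varepsilon\delta_0,\sum_{k\notin\mathcal S}C_k\}$, so $\delta=\varepsilon\delta_0$ works. ∎

*Remark 5:* A direct output $Y_0$ at the receiver that is fed back acts as a relay with an unlimited link, so Theorem 1 covers it. If $Y_0$ is not fed back, as in [4], the proof still gives a sufficient condition. Let $m=2$, $C_2\ge\log|\mathcal Y_2|$, and $\bar Y=(Y_0,Y_2)$. Apply (9) with a $q$ maximizing $I(X;\bar Y)$, any $\phi(X,Y_2)$, and any zero-mean $\chi(X)$, both bounded by one. Then $I(K,A;\bar Y^2)=2I_q(X;\bar Y)$. Partial decode-and-forward [1], with the first relay decoding $K$, shows that the capacity is $I_q(X;\bar Y)+C_1$ whenever $2C_1\le I(K;Y_1^2)-I(K;\bar Y^2)$.

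*Proof of Theorem 1(b):* Take codes satisfying (3), and a subsequence along which $\bar q\to q$. By (1), $q$ attains $I_{\mathcal S}$. Fix $k\notin\mathcal S$. From (1) and (3),

$$nC_k-o(n)\le I(W;J_k|Y_{\mathcal S}^n)\le I(W;Y_{\mathcal S}^n,Y_k^n)-I(W;Y_{\mathcal S}^n)\le nI_q(X;Y_k|Y_{\mathcal S})+o(n).$$

This gives the second inequality in (4).

Suppose that $I_q(X;Y_k)=0$. By (1), both $I(W;J_k)$ and $L_{\{k\}}$ are $o(n)$. Put $F_t=(W,Y_{\mathcal R}^{t-1})$. Since $H(Y_{\mathcal R}^n|W)=\sum_tH(Y_{\mathcal R,t}|X_t)$, every $\mathcal A\subseteq\mathcal R$ satisfies

$$\begin{aligned}\sum_tI(J_k;Y_{\mathcal R,t}|F_t,Y_{\mathcal A,t})&\le H(Y_{\mathcal R}^n|W)-\sum_tH(Y_{\mathcal A,t}|X_t)-H(Y_{\mathcal R}^n|W,J_k,Y_{\mathcal A}^n)\\&=H(J_k|W,Y_{\mathcal A}^n)+L_{\mathcal A}.\end{aligned}\tag{11}$$

The right side is $o(n)$ for $\mathcal A=\mathcal S$ and for $\mathcal A=\{k\}$.

Let $p_x=p(\cdot|x)$. For a pmf $\pi$ on the outputs, define

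$$\Delta_{\mathcal A}(\pi,x)=D(\pi\|p_x)-D(\pi_{\mathcal A}\|p_{x,\mathcal A}),$$

where the subscript $\mathcal A$ denotes a marginal. This function is nonnegative and continuous in $\pi$. It vanishes only if $\pi/p_x$ depends on $y_{\mathcal A}$ alone. Because $p_x$ has full support, $\Delta_{\mathcal S}+\Delta_{\{k\}}$ vanishes only at $\pi=p_x$. By compactness, for each $\varepsilon>0$ there is a constant $c$ such that, for all $\pi$ and $x$,

$$D(\pi\|p_x)\le\varepsilon+c\,[\Delta_{\mathcal S}(\pi,x)+\Delta_{\{k\}}(\pi,x)].$$

Apply this to the law of $Y_{\mathcal R,t}$ given $(F_t,J_k)$, average, and sum over $t$. By (11),

$$H(J_k|W)=\sum_tI(J_k;Y_{\mathcal R,t}|F_t)\le n\varepsilon+o(n).$$

Since $\varepsilon$ is arbitrary, $H(J_k)=o(n)$. This contradicts (3), because $C_k>0$. ∎

*Proof of Theorem 2:* By monotonicity and the continuity of $\Gamma_-$, we may assume $C_2<\infty$. Fix $0<\gamma<\lambda$ and $0<\theta<\pi/2$, and put

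$$\alpha=\frac{a\gamma}\lambda,\quad\beta=\frac{b\gamma}{1+b(1-\gamma)},\quad g=\cos\theta+\sqrt\alpha\sin\theta,\quad\sigma_0^2=\frac1{1+\beta}+\frac{\beta\sin^2\theta}{\beta+\sin^2\theta}.$$

As $\gamma\uparrow\lambda$, we have $(\alpha,\beta)\to(a,b_\lambda)$. It therefore suffices to achieve every $R$ for which there is an $R_1$ with

$$\tfrac12\log(1+\alpha)<R<R_1<\min\big\{\tfrac12\log(1+\alpha)+C_1,\ \log(g/\sigma_0)\big\}.\tag{12}$$

Smaller rates are achieved through the second relay alone.

Let $\sigma=ge^{-R_1}$. Since $g^2\le1+\alpha$, we have $\sigma_0<\sigma<1$. Put

$$\rho=\sqrt{1-\sigma^2},\qquad r=-\log\sigma,\qquad r'=\tfrac12\log\frac{1+\alpha}{1-\lambda}<C_2,$$

and choose $\kappa$ with

$$\tfrac12\log\frac{1+\alpha}{1+a\gamma}<\kappa<\tfrac12\log\frac{1+a}{1+a\gamma}.\tag{13}$$

We use $B$ blocks of length $n$ and a closing phase. First $n\to\infty$, and then $B\to\infty$. Codebook sizes are rounded to integers.

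***Random coding:*** Generate $e^{nBR}$ standard Gaussian vectors $\mathbf s_1(w)\in\mathbb R^n$. For each block $j$, generate independently

- $e^{n\kappa}$ standard Gaussian vectors $\mathbf u_j(l)$;
- $e^{nr'}$ vectors $\mathbf v_j(i)$, uniform on the sphere of radius $\sqrt{n(1+\alpha)}$;
- $e^{nr}$ vectors $\mathbf q_j(k)$, uniform on the sphere of radius $\sqrt n$;
- $e^{nr}$ Haar-distributed orthogonal matrices $O_j(k)$.

***Partitioning:*** In each block, assign the indices $i$ to $e^{n\kappa}$ bins and the keys $k$ to $e^{nC_1}$ bins, independently and uniformly.

***Encoding:*** Start from $\mathbf s_1=\mathbf s_1(w)$ and $l_1=1$. In block $j$, send

$$\sqrt\gamma\,\mathbf s_j+\sqrt{1-\gamma}\,\mathbf u_j(l_j).$$

The feedback reveals the noise $\mathbf n_j$ of the second relay. Let $i_j$ maximize $\langle\mathbf v_j(i),\sqrt\alpha\,\mathbf s_j+\sqrt\lambda\,\mathbf n_j\rangle$, and let $l_{j+1}$ be its bin. Put

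$$\mathbf t_j=g\,\mathbf s_j-\sin\theta\,\mathbf v_j(i_j).\tag{14}$$

Let the key $k_j$ maximize $\langle\mathbf q_j(k),\mathbf t_j\rangle$, and set

$$\mathbf s_{j+1}=\sigma^{-1}O_j(k_j)\big(\mathbf t_j-\rho\,\mathbf q_j(k_j)\big).\tag{15}$$

In the closing phase, an ordinary channel code conveys $i_B$ and the last $B_0$ keys to both relays, and the second relay forwards them. The constant $B_0$ is chosen below, independently of $B$. This phase takes $\ell n$ channel uses, where $\ell$ does not depend on $B$.

***Limiting correlations:*** A uniform direction in $\mathbb R^n$ has cosine at least $\tau\in[0,1)$ with a fixed vector with probability [19]

$$\exp\{\tfrac n2\log(1-\tau^2)+o(n)\}.\tag{16}$$

Hence the best of $e^{nr_0}$ independent directions has cosine tending in probability to $\sqrt{1-e^{-2r_0}}$. By symmetry, its component orthogonal to the target has a uniform direction in that hyperplane. After scaling, this component can be coupled with a fresh Gaussian vector, up to an error of norm $o(\sqrt n)$ in probability.

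Now multiply every vector of block $j$ by the inverse of $O_{j-1}(k_{j-1})\cdots O_1(k_1)$. The noises and code vectors of block $j$ are isotropic and independent of the earlier blocks, so their joint law is unchanged. The rotation disappears from (15).

By induction on $j$, the selected vectors are within $o(\sqrt n)$, in probability, of $n$ i.i.d. copies of the scalar system

$$\begin{aligned}\tilde N_j&=\sqrt\lambda\,N_j+\sqrt{1-\lambda}\,D_j',&V_j&=\sqrt\alpha\,S_j+\tilde N_j,\\T_j&=\cos\theta\,S_j-\sin\theta\,\tilde N_j,&Q_j&=\rho T_j+\sigma D_j,\\S_{j+1}&=\sigma T_j-\rho D_j,&Z_j&=\sqrt\beta\,S_j+\tilde N_j'.\end{aligned}\tag{17}$$

Here $S_1$ and all the $U_j,N_j,N_j',D_j,D_j'$ are independent standard normal variables. The variable $Z_j$ represents $\mathbf z_j$, the first relay's output divided by $\sqrt{1+b(1-\gamma)}$. Its noise $\tilde N_j'$ is a unit-variance combination of $U_j$ and $N_j'$. Normalized inner products within a block therefore converge to the covariances in (17).

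Two properties of (17) will be used. First, $Q_j$ and $S_{j+1}$ are independent standard normal variables, and $T_j=\rho Q_j+\sigma S_{j+1}$. Second, $S_j-\cos\theta\,T_j$ has variance $\sin^2\theta$ and is independent of $T_j$, $Q_j$, and the later blocks.

***Decoding:*** Each index is decoded by choosing the candidate vector with the largest absolute cosine with a reference vector. The search is restricted to the bin when a bin is known. Suppose that the true cosine tends to $\tau$, the codebook has rate $r_0$, and the bins have rate $\kappa_0$. The error probability then vanishes if

$$r_0-\kappa_0<-\tfrac12\log(1-\tau^2).\tag{18}$$

To check this, assume that the earlier decoding steps were correct. Condition on everything except the unselected entries of this codebook and their bins. These entries keep their original law, except that an unselected $\mathbf v$ or $\mathbf q$ must lose to the selected one. With probability tending to one, this restriction leaves at least half of the sphere. Without it, every wrong candidate used below has a uniform direction. So (16) and the union bound give (18).

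*At the second relay:* The relay decodes $l_j$, using its output as the reference. Here $1-\tau^2=(1+a\gamma)/(1+a)$, so the upper bound in (13) gives (18).

It then subtracts the contribution of $\mathbf u_j(l_j)$ and obtains $\sqrt{a\gamma}\,\mathbf s_j+\mathbf n_j$. With this reference and the bin $l_{j+1}$, it decodes $i_j$. The relevant covariance is $\sqrt\lambda\,(1+\alpha)$, so $1-\tau^2=(1-\lambda)/(1+a\gamma)$. The lower bound in (13) gives (18). The relay forwards all the $i_j$, which is possible because $r'<C_2$.

*At the first relay:* The relay works backward from $\hat{\mathbf s}_{B+1}=0$. For $j\le B-B_0$, it decodes $k_j$ with reference $\mathbf z_j$ and candidates

$$\hat{\mathbf t}_j(k)=\rho\,\mathbf q_j(k)+\sigma O_j(k)^{\mathsf T}\hat{\mathbf s}_{j+1}.\tag{19}$$

In every block, once $k_j$ is known, it sets

$$\hat{\mathbf s}_j=\frac{\cos\theta\,\hat{\mathbf t}_j(k_j)+\sqrt\beta\,d_j\,\mathbf z_j}{1+\beta d_j}.$$

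The constants are $d_B=\sin^2\theta+\sigma^2\cos^2\theta$ and $d_j=\Psi(d_{j+1})$, where

$$\Psi(d)=\sin^2\theta+\sigma^2\cos^2\theta\,\frac d{1+\beta d}.$$

In the scalar system these recursions compute conditional means. Indeed, let $\mathcal G_j=(Q_i,Z_i)_{j\le i\le B}$. Backward induction with the two properties of (17) gives

$$\mathbb E[S_j|Q_j,\mathcal G_{j+1}]=\cos\theta\,\hat T_j,\qquad\operatorname{Var}(S_j|Q_j,\mathcal G_{j+1})=d_j,$$

$$\mathbb E[S_j|\mathcal G_j]=\hat S_j,\qquad\operatorname{Var}(S_j|\mathcal G_j)=\frac{d_j}{1+\beta d_j}.$$

Thus $1-\tau^2=(1+\beta d_j)/(1+\beta)$, and (18) becomes

$$d_j<\bar d:=\frac{(1+\beta)\sigma^2-1}\beta .$$

The inequality $\sigma>\sigma_0$ gives $\bar d>0$ and

$$\Psi(\bar d)=\sin^2\theta+\frac{\bar d\cos^2\theta}{1+\beta}<\bar d .$$

Since $\Psi$ is a contraction on $[0,\infty)$, its fixed point lies below $\bar d$. So $d_j<\bar d$ for all $j\le B-B_0$, provided that $B_0$ is large enough. The relay forwards the bins of these keys.

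*At the receiver:* The receiver works backward from $\tilde{\mathbf s}_{B+1}=0$. It forms candidates $\tilde{\mathbf t}_j(k)$ as in (19), with $\tilde{\mathbf s}_{j+1}$ in place of $\hat{\mathbf s}_{j+1}$. For $j\le B-B_0$, it decodes $k_j$ within its bin, with reference $\mathbf v_j(i_j)$. In every block it sets

$$\tilde{\mathbf s}_j=g^{-1}\big(\tilde{\mathbf t}_j(k_j)+\sin\theta\,\mathbf v_j(i_j)\big).$$

With correct keys, (14) and (15) give exactly

$$\|\mathbf s_j-\tilde{\mathbf s}_j\|=e^{-R_1(B+1-j)}\,\|\mathbf s_{B+1}\|.\tag{20}$$

As $B-j$ grows, the limiting cosine therefore approaches the correlation of $T_j$ and $V_j$, for which $1-\tau^2=g^2/(1+\alpha)$. At that value, (18) reads $R_1<\frac12\log(1+\alpha)+C_1$, which holds by (12). Increasing $B_0$ if necessary, all keys are decoded correctly.

Finally, the receiver chooses the codeword $\mathbf s_1(w)$ nearest to $\tilde{\mathbf s}_1$. With high probability $\|\mathbf s_{B+1}\|\le2\sqrt n$. By (20), an error then requires another codeword within $4\sqrt n\,e^{-BR_1}$ of the true one. A ball of radius $\varepsilon\sqrt n$ has Gaussian measure at most $(\varepsilon\sqrt e)^n$. So this error has probability at most

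$$\big(4\sqrt e\;e^{-B(R_1-R)}\big)^n,$$

which vanishes when $B$ is large.

The energy of each block is $n+o(n)$ in probability. Add one idle block, and let the sender fall silent if it would exceed the total energy budget. This enforces the power constraint with vanishing additional error. The rate $BR/(B+\ell+1)$ tends to $R$, and (2) gives the converse. ∎

*Proof of Theorem 3:* Write $Y=Y_2$, $Z=Y_1$, and $J=J_1$. Put $\Gamma=(1+a)e^{2C_1}$, $\nu=1/(1+b)$, and $h_0=\frac12\log2\pi e$. Take codes satisfying (3) for $\mathcal S=\{2\}$, so that

$$h(Y^n)=nh_0+\tfrac n2\log(1+a)-o(n),\qquad h(Y^n|W)=nh_0+o(n).\tag{21}$$

Let $T$ be an independent uniform time index, and let $X,Y,Z$ denote the symbols at time $T$. Define

$$A=(T,W,Y^{T-1}),\qquad V=(T,J,Y^{T-1},Z_{T+1}^n),\qquad U=(W,V).$$

All entropies below are finite, because the outputs have finite power and contain fresh noise, and $J$ takes finitely many values.

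*Step 1: entropy constraints.* For $\Lambda=J$ or $\Lambda=(W,J)$, telescoping gives

$$h(Y^n|\Lambda)-h(Z^n|\Lambda)=\sum_t\big[h(Y_t|\Lambda,Y^{t-1},Z_{t+1}^n)-h(Z_t|\Lambda,Y^{t-1},Z_{t+1}^n)\big].$$

Since $J$ is a function of $Z^n$, the left side for $\Lambda=J$ is $h(Y^n)-h(Z^n)+H(J|Y^n)$. For $\Lambda=(W,J)$ it is the same expression conditioned on $W$. Use (3), (21), and $h(Z^n)\le nh_0+\frac n2\log(1+b)$ to obtain

$$h(Y|V)-h(Z|V)\ge\tfrac12\log(\nu\Gamma)-o(1),\tag{22}$$

$$h(Y|U)-h(Z|U)\ge\tfrac12\log\nu .\tag{23}$$

Also $h(Y^n,Z^n|W)=2nh_0$, and hence

$$nh(Z|U,Y)\ge h(Z^n|W,J,Y^n)=2nh_0-h(Y^n|W)-H(J|W,Y^n)=nh_0-o(n).\tag{24}$$

*Step 2: the input is nearly a function of $A$.* By (21), $h(Y)\ge h_0+\frac12\log(1+a)-o(1)$, while $\mathbb EY^2\le1+a$. So the divergence of the law of $Y$ from $\mathcal N(0,1+a)$ tends to zero, and $\mathbb EY^2\to1+a$. Consequently $Y^2$ is uniformly integrable along the code sequence. So is $X^2$, because $aX^2\le2Y^2+2N^2$. Moreover, $\mathbb EX^2\to1$.

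Let $X'$ be a conditionally independent copy of $X$ given $A$. Divergence dominates the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$. The triangle inequality for this distance gives

$$2\,\mathbb E\big[1-e^{-a(X-X')^2/8}\big]\le4I(X;Y|A)=4L_{\{2\}}/n\to0 .$$

Thus $X-X'\to0$ in probability, and by uniform integrability also in $L^2$. Hence $\xi=Z-\sqrt b\,\mathbb E[X|A]$ satisfies $\mathbb E\xi^2\to1$.

Since $A$ is a function of $U$, (24) gives $\mathbb E\operatorname{Var}(\xi|U,Y)\ge1-o(1)$. Therefore $\mathbb E[\xi|U,Y]\to0$ in $L^2$, and

$$\mathbb E\operatorname{Cov}(Y,Z|U)=\mathbb E\big[(Y-\mathbb E[Y|U])\,\xi\big]\to0 .$$

As $\mathbb E[YZ]=\sqrt{ab}\;\mathbb EX^2$, we conclude that

$$\mathbb E\big[\mathbb E[Y|U]\,\mathbb E[Z|U]\big]\to\sqrt{ab}.\tag{25}$$

*Step 3: a coupling.* Let $G,G'$ be standard normal variables with correlation $\eta\in[0,1)$, independent of $U$. Let $f_u$ and $g_u$ be the nondecreasing maps carrying $\mathcal N(0,1)$ to the laws of $Y$ and $Z$ given $U=u$. Put $\tilde Y=f_U(G)$ and $\tilde Z=g_U(G')$. Then $(U,\tilde Y)$ has the law of $(U,Y)$, and $(U,\tilde Z)$ has the law of $(U,Z)$.

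Let $\varphi_s$ be the standard bivariate normal density with correlation $s$. It is the derivative in $s$ of the corresponding distribution function. Hoeffding's covariance formula therefore gives

$$\operatorname{Cov}\big(f_u(G),g_u(G')\big)=\int_0^\eta\!\!\iint\varphi_s(x,y)\,df_u(x)\,dg_u(y)\,ds\ \ge\ \eta\,e^{\mathbb E\log f_u'(G)+\mathbb E\log g_u'(G)}.$$

For the inequality, drop the singular parts of $df_u$ and $dg_u$ and apply Jensen's inequality. By change of variables, the exponent equals $h(Y|U=u)+h(Z|U=u)-2h_0$. Average over $U$, apply Jensen's inequality again, and use (23)–(25):

$$\mathbb E[\tilde Y\tilde Z]\ge\sqrt{ab}+\eta\sqrt\nu-o(1).\tag{26}$$

By data processing, $I(\tilde Y;\tilde Z|U)\le-\frac12\log(1-\eta^2)$. With (24), this gives $h(\tilde Z|\tilde Y,U)\ge h_0+\frac12\log(1-\eta^2)-o(1)$. Bounding $h(\tilde Y|\tilde Z)$ by the linear estimation error, we obtain

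$$\begin{aligned}h(Y|V)-h(Z|V)&=h(\tilde Y|\tilde Z,V)-h(\tilde Z|\tilde Y,V)\\&\le h(\tilde Y|\tilde Z)-h(\tilde Z|\tilde Y,U)\\&\le\tfrac12\log\frac{1+a-\nu\,(\mathbb E[\tilde Y\tilde Z])^2}{1-\eta^2}+o(1).\end{aligned}$$

Combine this with (22) and (26), and let $n\to\infty$:

$$\Gamma\le1+a+b-2\eta\sqrt{ab\nu}+\eta^2(\Gamma-\nu).$$

Since $\Gamma-\nu\ge a+b\nu\ge2\sqrt{ab\nu}$, the choice $\eta=\sqrt{ab\nu}/(\Gamma-\nu)$ is admissible. It gives

$$(\Gamma-\nu)(1+a+b-\Gamma)\ge ab\nu .$$

This says that the polynomial in (6) is nonpositive at $\Gamma$. Hence $\Gamma\le\Gamma_+(a,b)$. ∎

## V. CONCLUSION

We determined the capacity of parallel relay networks with relays-transmitter feedback when some links are ample and the others are sufficiently weak. The result covers discrete channels satisfying (4), and two Gaussian relays with independent noises. In this regime every bit of a weak link adds one bit of capacity. Three questions remain open: the exact end of the Gaussian range between Theorems 2 and 3, the capacity beyond it, and the general case of a direct link that is not fed back.
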